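# Learning the Unstable Subspace of an Unknown Nonlinear System from a Single Noisy Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise pushes an unstable system away from its equilibrium, and the growing trajectory reveals the unstable subspace. For linear systems, Zhang, Nakahira and Qu recover this subspace by a singular value decomposition (SVD), whose error vanishes as the state grows. An unstable linear model is usually a linearization, however, and the same growth invalidates it. We determine how much a single escape reveals in that case.

Suppose the dynamics have $r\ge2$ derivatives at the equilibrium and the noise is $\mathcal N(0,\sigma^2I_n)$, with $\sigma n$ small. Let $\gamma=\log|\lambda_k|/\log|\lambda_1|$ compare the weakest and strongest unstable eigenvalues. We prove that the minimax error is of order
$$\min\left\{1,\;n^{\frac12-\frac{\gamma}{2r}}\,\sigma^{(1-\frac1r)\gamma}\right\},$$
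with no logarithmic factors. An efficient algorithm attains this rate without fitting the nonlinearity and without any non-resonance condition. The plain SVD cannot beat the rate for $r=2$ at any horizon, even for a quadratic map.

## 1 Introduction

Stabilizing an unknown system on a single trajectory can force the state to grow exponentially in the dimension $n$ [Chen and Hazan, 2021]. Hu et al. [2022] avoid this by learning only the $k$-dimensional unstable subspace. Zhang et al. [2024] extend that approach to noisy systems. They start at the equilibrium, let the noise drive the state away, and take the top $k$ singular vectors of the trajectory.

In this scheme the growth of the state is the source of information. Their Theorem 5.1 shows that, for a linear system, any accuracy can be reached by waiting long enough. But the unstable linear model of a vehicle or a fluid flow holds only near the equilibrium, so waiting also destroys the model. This raises a question: *how accurately can the unstable subspace be learned from one escape when the system is only locally linear, and is the SVD the right way to learn it?*

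There are two difficulties. First, the square of the fastest mode can be much larger than the slowest mode, and is then easily mistaken for an unstable direction. An escape lasts only $O(\log(1/\sigma))$ steps, which in high dimension is far too few to fit the nonlinearity. Second, a lower bound has to show that the late part of the escape is nearly useless, although the signal is largest there and the path is random.

**Contribution.** We answer the question in three parts.

1. We give an algorithm that learns each unstable eigenpair at its own rate. For fixed $n$, the $i$-th pair is learned to accuracy $\sigma^{(1-1/r)\gamma_i}$, where $\gamma_i=\log|\lambda_i|/\log|\lambda_1|$ (Theorem 4.1). For the eigenvalues, one scalar sensor suffices (Corollary 4.4).
2. We prove matching lower bounds around every admissible linear system (Theorem 4.2). For the subspace and the eigenvectors they are sharp in both $\sigma$ and $n$. In particular, growth of the state beyond radius $(\sigma\sqrt n)^{1/r}$ improves the minimax error by at most a constant factor.
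3. We show that the plain SVD is suboptimal for every $r>2$. When $\gamma_k<1$, it fails entirely once the state exceeds a radius that tends to zero with $\sigma$ (Theorem 4.3).

**Related Work.** We know of no earlier minimax rate for this problem. The closest results fall into four groups.

*Unstable linear systems.* Besides the papers above, Faradonbeh et al. [2018] and Sarkar and Rakhlin [2019] analyze least squares on one explosive trajectory. These works assume exact linearity at all amplitudes.

*Learning linearizations.* Xin et al. [2023] balance noise against a quadratic remainder, which gives an error of about $\sigma^{1/2}$ for a fixed number of experiments. They need $\Omega(n)$ resets to chosen states. We use one passive trajectory, and for $r>2$ we learn the leading mode at a faster rate.

*Dynamic mode decomposition (DMD).* An SVD followed by least squares is DMD [Schmid, 2010]. Products of eigenvalues are known to appear in nonlinear transients [Bagheri, 2013]. Haller and Kaszás [2024] bound the bias of DMD on noiseless data and reduce it by fitting a linearizing change of coordinates. They treat unstable equilibria only in remarks, noting the sensitivity to the observation window. Herrmann et al. [2026] remove the bias when the nonlinear part is known. Our filter uses two classical ideas from Prony-type methods: an annihilating polynomial taken from a smallest singular vector [Pisarenko, 1973], and the sorting of roots by modulus [Kumaresan and Tufts, 1982].

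*Small-noise exit problems.* Kifer [1981] and Bakhtin [2011] describe the escape from a known saddle, and ratios of growth rates govern the exit point in Bakhtin's results. We study the inverse problem. Our change of coordinates is a truncated form of the parameterization method of Cabré et al. [2003].

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $M^\dagger$ for the pseudo-inverse. For $y\in\mathbb C^k$ and $\alpha\in\mathbb N^k$, let $y^\alpha=\prod_iy_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Positive constants $c,C$ may change from line to line. They depend only on $k$, the smoothness $r$, a conditioning parameter $L\ge2$ and a failure probability $\theta\in(0,1)$. In particular, they never depend on $n$ or $\sigma$. We write $O(u)$ for a quantity of norm at most $Cu$.

We consider the open-loop system
$$x_{t+1}=f(x_t)+\eta_t,\qquad x_0=0,\qquad x_t\in\mathbb R^n .$$

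**Definition 2.1 (Smoothness).** Let $r\ge2$ be real and let $p=\lceil r\rceil-1$. The map $f$ is *$(r,L)$-smooth* if there are a matrix $A$ and $j$-linear maps $F_j$ of norm at most $L$ such that
$$\|f(x)-Ax-F(x)\|\le L\|x\|^r\quad\text{for }\|x\|\le1,\qquad F(x):=\sum_{j=2}^pF_j(x,\dots,x).$$

Nothing is assumed outside the unit ball. The *escape* is the trajectory up to and including the exit time $\tau_{\rm ex}=\min\{t:\|x_t\|>1\}$. An *estimator* is any function of the escape, possibly randomized. The learner knows $k$, $r$ and the noise level $\sigma$, and wants the unstable subspace and unstable eigenpairs of $A$.

## 3 Preliminaries

### 3.1 Decomposition of the State Space

Let $|\lambda_1|\ge\dots\ge|\lambda_k|>1$ be the unstable eigenvalues of $A$, assumed simple, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Let $v_i$ be unit right eigenvectors, and let $\ell_i$ be left (row) eigenvectors with $\ell_iv_j=\delta_{ij}$. We choose real eigenvectors for real eigenvalues and conjugate ones for conjugate eigenvalues. Write $V=[v_1,\dots,v_k]$ and $\ell x=(\ell_ix)_{i\le k}$.

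Let $\Pi_1$ be the orthogonal projector onto the unstable subspace $E_u$. The spectral projector onto the stable subspace $E_s$ is $\Pi_s=I-\sum_iv_i\ell_i$.

### 3.2 Scales and Harmonics

One noise vector has norm about $\varepsilon$. The Taylor remainder reaches that size at radius $h$, and the state reaches that radius near time $T$, where
$$\varepsilon=\sigma\sqrt n,\qquad h=\varepsilon^{1/r},\qquad \sigma|\lambda_1|^T=h. \tag{1}$$
Mode $i$ then has amplitude about $\sigma|\lambda_i|^T$. Its noise-to-signal ratio is
$$\rho_i:=\frac{\varepsilon}{\sigma|\lambda_i|^T}=n^{\frac12-\frac{\gamma_i}{2r}}\sigma^{(1-\frac1r)\gamma_i},\qquad \gamma_i=\frac{\log|\lambda_i|}{\log|\lambda_1|}. \tag{2}$$

The polynomial $F$ produces *harmonics* $(\lambda^\alpha)^t$ with $2\le|\alpha|\le p$. Put $\kappa=1/(4r)$. We call such an $\alpha$ *fast* if $|\lambda^\alpha|\ge|\lambda_1|^{1+2\kappa}$, and *slow* otherwise. Every resonance $\lambda^\alpha=\lambda_i$ is slow. The total number of modes and harmonics is $N=\binom{k+p}{k}-1$.

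A polynomial $\pi(s)=\sum_l\pi_ls^l$ acts on a sequence $X$ by $(\pi\cdot X)_j=\sum_l\pi_lX_{j+l}$. This multiplies the sequence $(\mu^j)_j$ by $\pi(\mu)$.

## 4 Main Results

### 4.1 Algorithm

> **Algorithm 1: Filtered SVD**
>
> **Stage 1: stop at the right radius.** Run the system until $\tau=\min\{t:\|x_t\|\ge h\}$. Keep $X_j=x_{\tau-3N+j}$ for $0\le j\le3N$.
>
> **Stage 2: learn a filter.** Let $\hat\pi$ minimize $\sum_{j=0}^{2N}\|(\pi\cdot X)_j\|^2$ over real polynomials of degree at most $N$ whose coefficient vector has norm one. Set
> $$\nu=(h/\sigma)^{(1+\kappa)/\tau},\qquad q(s)=\prod_{\hat\pi(\mu)=0,\ |\mu|>\nu}(1-s/\mu),$$
> counting roots with multiplicity. Let $Y_j=(q\cdot X)_j$ for $0\le j\le k$.
>
> **Stage 3: learn the subspace.** Let $\hat P_1$ hold the $k$ left singular vectors of $\mathbf Y_0=[Y_0,\dots,Y_{k-1}]$. Output $\hat\Pi_1=\hat P_1\hat P_1^\top$.
>
> **Stage 4: learn the dynamics on it.** With $\mathbf Y_1=[Y_1,\dots,Y_k]$, set $\hat M_1=\hat P_1^\top\mathbf Y_1(\hat P_1^\top\mathbf Y_0)^{-1}$. Output its eigenvalues $\hat\lambda_i$, and the images $\hat v_i$ of its eigenvectors under $\hat P_1$.

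If a step is undefined, the output is arbitrary.

The polynomial $\hat\pi$ is the last right singular vector of a block Hankel matrix with $N+1$ columns. The linear algebra therefore costs $O(nN^3)$ operations. The threshold $\nu$ estimates $|\lambda_1|^{1+\kappa}$, which lies between the true modes and the fast harmonics. The roots of $q$ need not be accurate estimates of those harmonics, and the analysis does not require them to be.

### 4.2 Estimation Guarantee

**Assumption 1 (Spectrum).** We have $\|A\|\le L$ and $|\lambda_k|\ge1+1/L$. For distinct $i,j\le k$, $|\lambda_i-\lambda_j|\ge1/L$. Moreover, $\|\ell_i\|\le L$ for $i\le k$, and $\|A^t\Pi_s\|\le L(1-1/L)^t$ for $t\ge0$.

This allows complex eigenvalues, equal moduli, resonances and a non-diagonalizable stable part.

**Assumption 2 (Noise).** For all $t$ and $i\le k$, $\mathbb E\|\eta_t\|\le L\varepsilon$ and $\mathbb E|\ell_i\eta_t|\le L\sigma$. The variables $z_i=\sum_{t\ge0}\lambda_i^{-t-1}\ell_i\eta_t$ satisfy $\mathbb P(|z_i|\le u\sigma)\le2Lu$ for all $u>0$.

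The last condition plays the role of the density assumption of Zhang et al. [2024]. By *Gaussian noise* we mean i.i.d. $\mathcal N(0,\sigma^2I_n)$. It satisfies Assumption 2, because the real or the imaginary part of $z_i$ is then Gaussian with variance at least $\sigma^2/(2L^2)$.

**Theorem 4.1 (Upper bound).** *There are constants $c_0,C$ with the following property. Let $f$ be $(r,L)$-smooth, let Assumptions 1 and 2 hold, and let $\sigma n\le c_0$ and $\rho_k\le c_0$. With probability at least $1-\theta$, Algorithm 1 stops within $C\log(1/\sigma)$ steps, the state norm is at most $Ch$ until then, and, after relabeling,*
$$\|\hat\Pi_1-\Pi_1\|\le C\rho_k,\qquad|\hat\lambda_i-\lambda_i|+\sin\angle(\hat v_i,v_i)\le C\rho_i\quad(1\le i\le k).$$

No estimator improves on these powers of $\sigma$, even if it watches the whole escape.

**Theorem 4.2 (Lower bound).** *There are constants $c_0,c$ with the following property. Let $A$ satisfy Assumption 1 with $n>k$. Let the noise be Gaussian with $\sigma n\le c_0$, and fix $i\le k$. For each of (a)–(c) and every estimator, there is an $(r,2L)$-smooth $f$, whose linear part satisfies Assumption 1 with constant $2L$, such that with probability at least $1-\theta$:*

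- *(a) $\|\hat\Pi_1-\Pi_1(f)\|\ge c\min\{1,\rho_k\}$;*
- *(b) $\sin\angle(\hat v_i,v_i(f))\ge c\min\{1,\rho_i\}$;*
- *(c) $|\hat\lambda_i-\lambda_i(f)|\ge c\,\sigma^{(1-1/r)\gamma_i}$.*

*In (a) and (b), $Df(0)$ has the same eigenvalues as $A$. In (c), $\|Df(0)-A\|\le\sigma^{(1-1/r)\gamma_i}$, and $\lambda_i(f)$ is the eigenvalue nearest $\lambda_i$. In all cases $f$ is $C^\infty$, and its nonlinear part has Hölder $C^r$ norm at most one on the unit ball.*

The subspace bound of Theorem 4.1 is trivial when $\rho_k>c_0$. So, for small $\sigma n$, the minimax error for $\Pi_1$ is of order $\min\{1,\rho_k\}$.

We next turn to the estimator of Zhang et al. [2024]. Let $\Pi^{\rm svd}_t$ project onto the top $k$ left singular vectors of $[x_1,\dots,x_t]$. Let $\rho^{\rm svd}=n^{1/2-\gamma_k/4}\sigma^{\gamma_k/2}$, which is the value of $\rho_k$ at $r=2$.

**Theorem 4.3 (Saturation of the SVD).** *Let $\Lambda$ be real and diagonal with distinct unstable entries, and let*
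$$f(y,w)=(\Lambda y,\;y_1^2e_1),\qquad(y,w)\in\mathbb R^k\times\mathbb R^{n-k},\quad n>k.$$
*There is $c=c(\Lambda,\theta)>0$ such that, under Gaussian noise with $\sigma n\le c$, with probability at least $1-\theta$,*
$$\|\Pi_t^{\rm svd}-\Pi_1\|\ge\min\left\{\tfrac12,\;c\max\left(\rho^{\rm svd},\,\sigma|\lambda_1^2/\lambda_k|^t\right)\right\}\quad\text{for all }t\ge k.$$

This map is $(r,L)$-smooth for every $r$. The bound holds for all horizons at once, so no stopping rule avoids it. Moreover, the error is at least $1/2$ once the amplitude $\sigma|\lambda_1|^t$ exceeds a constant times $\sigma^{(1-\gamma_k)/(2-\gamma_k)}$.

Finally, learning the eigenvalues does not require observing the state.

**Corollary 4.4 (One sensor).** *Under the hypotheses of Theorem 4.1, let $\psi:\mathbb R^n\to\mathbb R$ be an unknown sensor with an expansion as in Definition 2.1. Suppose its linear part $\psi_1$ satisfies $\|\psi_1\|\le L$ and $|\psi_1v_i|\ge1/L$ for all $i$. Run Algorithm 1, with the same $h$, on*
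$$\tilde x_t=(\psi(x_t),\dots,\psi(x_{t-k+1})),$$
*where $x_t=0$ for $t<0$. Then, with probability at least $1-\theta$, $|\hat\lambda_i-\lambda_i|\le C\rho_i$ for all $i$.*

## 5 Proof Outline

**Proof Structure.** Steps 1–3 prove Theorem 4.1, and Step 4 proves the two negative results.

**Overview of Step 1.** We first show that the end of the observed trajectory is a short sum of exponentials, up to the noise level. Resonances usually obstruct such an expansion. Here every mode starts at size $\sigma$, so every harmonic starts at size at most $\sigma^2$. A slow harmonic has no time to rise above the noise, and only the fast ones have to be kept.

**Proposition 5.1.** *Under the hypotheses of Theorem 4.1, the following holds with probability at least $1-\theta$. We have $|\tau-T|\le C$, $\tau\ge3N$ and $\max_{t\le\tau}\|x_t\|\le Ch$. Moreover, there are scalars $a_i$ with $|a_i|\ge c\varepsilon/\rho_i$, and vectors $w_\alpha$, such that*
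$$X_j=\sum_{i=1}^ka_i\lambda_i^jv_i+\sum_{\alpha\text{ fast}}(\lambda^\alpha)^jw_\alpha+O(\varepsilon),\qquad0\le j\le3N. \tag{3}$$

The proof is in Appendix A.

**Overview of Step 2.** The fast harmonics may coincide with one another or be too weak to identify. However, an annulus separates them from the true modes. A Bézout identity then shows that the outer factor of any approximate annihilator removes them.

**Proposition 5.2.** *On the event of Proposition 5.1, there are scalars $a_i'$ with $|a_i'|\ge c\varepsilon/\rho_i$ such that*
$$Y_j=\sum_ia_i'\lambda_i^jv_i+O(\varepsilon),\qquad 0\le j\le k.$$

**Overview of Step 3.** The filtered data look like data from a linear system. A column-by-column perturbation argument gives each mode its own accuracy. Steps 2 and 3 are proved in Appendix B.

**Overview of Step 4.** For Theorem 4.2, we put an independent Gaussian bump on each of a sequence of thin shells beyond radius $h$. The escape visits each shell at most once, so the bumps act as fresh noise. This noise grows faster than the signal, and the total information is of the order of that collected by time $T$ (Appendix C). For Theorem 4.3, we bound the SVD error below by a regression coefficient whose bias and variance can be computed (Appendix D).

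## 6 Example and Limitations

Take the map of Theorem 4.3 with $\Lambda=\operatorname{diag}(4,2)$. Then $\gamma_2=1/2$, and the spectrum is resonant because $\lambda_2^2=\lambda_1$. The theorems give the following orders.

| Estimator | Subspace error | Bound is small when |
|---|---|---|
| SVD, best horizon | at least $\min\{1,n^{3/8}\sigma^{1/4}\}$ | $\sigma\ll n^{-3/2}$ |
| Algorithm 1, $r=3$ | at most $n^{5/12}\sigma^{1/3}$ | $\sigma\ll n^{-5/4}$ |
| Algorithm 1, $r=4$ | at most $n^{7/16}\sigma^{3/8}$ | $\sigma\ll n^{-7/6}$ |

For $\sigma=n^{-4/3}$ and $n\to\infty$, Algorithm 1 is therefore consistent. With probability at least $1-\theta$, the SVD has error at least $1/2$ at every horizon.

Our results concern the open-loop stages of learning to stabilize, and the lower bounds do not apply to learners that inject inputs. For eigenvalues, the bounds match in $\sigma$ but not in $n$. We have not treated large $\sigma n$, nor optimized the dependence on $k$, $r$ and $L$.

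## A Proof of Proposition 5.1

Here $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly over the systems considered.

Since $\varepsilon^2\le c_0\sigma$ and $\sigma\le\varepsilon\le c_0$, we have $h=o(1)$ and
$$h^{-1}\le h/\sigma\le h^{1-2r}. \tag{4}$$
So $T$ is of order $\log(1/h)$. In particular, $1/T=o(1)$ and $hT^4=o(1)$.

**Lemma A.1.** *There are vectors $\phi_\alpha=O(1)$ such that $H(\xi)=\xi+\sum_{\alpha\text{ fast}}\phi_\alpha(\ell\xi)^\alpha$ maps $\mathbb R^n$ to itself and, for $\|\xi\|\le c$,*
$$\|f(H(\xi))-H(A\xi)\|\le C\Big(\|\xi\|\,\|\Pi_s\xi\|+\sum_{\alpha\text{ slow}}|(\ell\xi)^\alpha|+\|\xi\|^r\Big).$$

*Proof.* Extend each $F_j$ multilinearly to $\mathbb C^n$. Put $\Phi(y)=Vy+\sum_{2\le|\alpha|\le p}\phi_\alpha y^\alpha$, and let $G_\alpha$ be the coefficient of $y^\alpha$ in $F(\Phi(y))$. It involves only those $\phi_{\alpha'}$ with $|\alpha'|<|\alpha|$. We may therefore define recursively
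$$\phi_\alpha=(\lambda^\alpha I-A)^{-1}G_\alpha\quad(\alpha\text{ fast}),\qquad\phi_\alpha=0\quad(\alpha\text{ slow}).$$
For $|s|\ge|\lambda_1|^{1+2\kappa}$, Assumption 1 gives
$$(sI-A)^{-1}=\sum_i\frac{v_i\ell_i}{s-\lambda_i}+\sum_{t\ge0}s^{-t-1}A^t\Pi_s=O(1).$$
Hence all $\phi_\alpha$ and $G_\alpha$ are $O(1)$. The construction commutes with conjugation, so $H$ is real. Comparing coefficients gives, for $\|y\|\le1$,
$$A\Phi(y)+F(\Phi(y))-\Phi(\Lambda y)=\sum_{\alpha\text{ slow}}G_\alpha y^\alpha+O(\|y\|^{p+1}).$$

Now take $y=\ell\xi$. Then $H(\xi)=\Phi(y)+\Pi_s\xi$ and $H(A\xi)=\Phi(\Lambda y)+A\Pi_s\xi$. Also $F(H(\xi))-F(\Phi(y))=O(\|\xi\|\|\Pi_s\xi\|)$. The claim follows from Definition 2.1 and $p+1\ge r$. ∎

The map $H-\mathrm{id}$ is $Cu$-Lipschitz on the ball of radius $u\le1$. By the contraction principle, $H$ has an inverse on a ball of constant radius around $0$, and both maps are 2-Lipschitz near $0$.

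**The good event.** By Assumption 2 and Markov's inequality, there is a constant $K\ge1$ such that, with probability at least $1-\theta/2$, for all $t$ and $i$,
$$\|\eta_t\|\le\varepsilon_t:=K(t+1)^2\varepsilon,\qquad\sum_{s\ge0}|\lambda_i|^{-s-1}|\ell_i\eta_s|\le K\sigma,\qquad|z_i|\ge\sigma/K. \tag{5}$$
We work on this event.

Choose a constant integer $J$ with $|\lambda_1|^J\ge8KL$, and let $T_+=\lceil T\rceil+J$. Define the increasing sequences
$$m_t=\sigma|\lambda_1|^t,\qquad\Delta_t=\varepsilon_t^2+m_t\varepsilon_t+\sigma h^{2\kappa}+m_t^r .$$
For $t\le T_+$ we have $m_t\le Ch$, $\varepsilon_t=o(h)$ and $\Delta_t\le C\varepsilon$. Summing the four terms of $\Delta_t$ separately, and using $\varepsilon|\lambda_i|^{-T}=\sigma\rho_i$, gives
$$\sum_{t<T_+}|\lambda_i|^{-t}\Delta_t\le C\left(\varepsilon^2+hT^3\sigma\rho_i+\sigma h^{2\kappa}+\sigma\rho_i\right)=o(\sigma). \tag{6}$$

Slow harmonics are small. Suppose $t\le T_+$ and $|y_i|\le2K\sigma|\lambda_i|^t$ for all $i$. By (4) and $4\kappa r=1$, every slow $\alpha$ satisfies
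$$|y^\alpha|\le C\sigma^2|\lambda_1|^{(1+2\kappa)T}=C\sigma h(h/\sigma)^{2\kappa}\le C\sigma h^{2\kappa}. \tag{7}$$

**The transformed trajectory is nearly linear.** We claim that $\xi_t=H^{-1}(x_t)$ is defined for $t\le T_+$ and that, for a constant $C_*$,
$$\xi_{t+1}=A\xi_t+\eta_t+d_t,\qquad\|d_t\|\le C_*\Delta_t\qquad(t<T_+). \tag{8}$$

Suppose (8) holds at all times before $t$, and write $u_t=\varepsilon_t+C_*\Delta_t$. For small $c_0$, (5), (6) and Assumption 1 give
$$|\ell_i\xi_t|\le2K\sigma|\lambda_i|^t,\qquad\|\Pi_s\xi_t\|\le L^2u_t,\qquad\|\xi_t\|\le C(m_t+u_t). \tag{9}$$
So $\xi_t$ and $x_{t+1}$ are $o(1)$, and $\xi_{t+1}$ is defined. Next,
$$H(A\xi_t+\eta_t)=H(A\xi_t)+\eta_t+O\big((\|\xi_t\|+\varepsilon_t)\varepsilon_t\big).$$
Compare this with $H(\xi_{t+1})=f(H(\xi_t))+\eta_t$. Lemma A.1, (7), (9) and $r\ge2$ yield
$$\|d_t\|\le C_1\big((m_t+u_t)u_t+\sigma h^{2\kappa}+m_t^r\big)\le C_1\Delta_t+C_1(m_t+2u_t)\,C_*\Delta_t,$$
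where $C_1$ does not depend on $C_*$. Take $C_*=2C_1$, and then take $c_0$ so small that $C_1(m_t+2u_t)\le1/2$. This completes the induction.

**The expansion.** Let $z_i'=z_i+\sum_{s<T_+}\lambda_i^{-s-1}\ell_id_s$ and $y_t=(z_i'\lambda_i^t)_{i\le k}$. By (5) and (6), $\sigma/(2K)\le|z_i'|\le2K\sigma$. Solving (8) gives, for $t\le T_+$,
$$\xi_t=Vy_t+\zeta_t+O(\varepsilon),\qquad\zeta_t=\sum_{s<t}A^{t-1-s}\Pi_s\eta_s-\sum_i\sum_{s\ge t}\lambda_i^{t-1-s}v_i\ell_i\eta_s .$$
The $O(\varepsilon)$ term is the same expression as $\zeta_t$, with $d_s\mathbf 1_{s<T_+}$ in place of $\eta_s$.

By (9), $\|x_t\|\le Cm_t+o(h)$ for $t\le T_+$. Hence $\tau\ge T-J'$ for a constant $J'$.

The deterministic interval $\mathcal I=[T-J'-4N,\,T_+]$ has bounded length, and it lies in $[0,\infty)$ for small $c_0$. Since $\mathbb E\|\zeta_t\|\le C\varepsilon$, outside a further event of probability $\theta/2$ we have $\zeta_t=O(\varepsilon)$ throughout $\mathcal I$. Then
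$$\|x_{T_+}\|\ge\frac{|\ell_1\xi_{T_+}|}{2L}\ge\frac{m_{T_+}}{4KL}-C\varepsilon\ge h,$$
so $\tau\le T_+$. Applying $H$ gives
$$x_t=\Phi(y_t)+O(\varepsilon)\qquad(t\in\mathcal I). \tag{10}$$
This is (3), with $a=y_{\tau-3N}$ and $w_\alpha=a^\alpha\phi_\alpha$. Finally, $|a_i|\ge c\sigma|\lambda_i|^T=c\varepsilon/\rho_i$. ∎

## B Proof of Theorem 4.1 and Corollary 4.4

*Proof of Proposition 5.2.* We have $\nu=|\lambda_1|^{(1+\kappa)T/\tau}$ and $T/\tau=1+o(1)$. Therefore
$$|\lambda_1|^{1+\kappa/2}\le\nu\le|\lambda_1|^{1+3\kappa/2}. \tag{11}$$

Let $X^-$ and $X^+$ be the first and second sums in (3). They are annihilated, respectively, by the real polynomials
$$Q(s)=\prod_i(s-\lambda_i),\qquad P(s)=\prod_{\alpha\text{ fast}}(s-\lambda^\alpha).$$
The normalized product $PQ$ is feasible in Stage 2 and has objective value $O(\varepsilon^2)$. Hence
$$\big(\hat\pi\cdot(X^-+X^+)\big)_j=O(\varepsilon),\qquad0\le j\le2N. \tag{12}$$

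Factor $\hat\pi=b\,q_-q$, where $b$ is a scalar and $q_-$ is monic with all roots in $|s|\le\nu$. Both $q_-$ and $q$ have bounded coefficients, and $\hat\pi$ has norm one. So $|b|\ge c$.

We claim that $(q\cdot X^+)_j=O(\varepsilon)$ for $0\le j\le k$. This is trivial if $P=1$. Otherwise, by (11), the roots of $P$ are at distance at least $c$ from those of $Qq_-$, and all these roots are bounded. The Sylvester matrix of the two polynomials thus has bounded entries. Its determinant is, up to sign, the product of the root differences, so it has modulus at least $c$. Hence there are polynomials $U,U'$ with bounded coefficients such that
$$UQq_-+U'P=1,\qquad\deg U<\deg P.$$
Since $P\cdot X^+=0$ and $Q\cdot X^-=0$,
$$q\cdot X^+=(UQq_-q)\cdot X^+=b^{-1}(UQ)\cdot\big(\hat\pi\cdot(X^-+X^+)\big).$$
As $\deg(UQ)<N$ and $k\le N$, the claim follows from (12).

The proposition now holds with $a_i'=q(\lambda_i)a_i$, because $|q(\lambda_i)|\ge(1-|\lambda_1|/\nu)^N\ge c$. ∎

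*Proof of Theorem 4.1.* Proposition 5.1 gives the bounds on the running time and the state norm.

Let $\Omega=(a_i'\lambda_i^j)_{1\le i\le k,\,0\le j<k}$. This is $\operatorname{diag}(a')$ times a Vandermonde matrix with bounded inverse, so the $i$-th column of $\Omega^{-1}$ is $O(\rho_i/\varepsilon)$. By Proposition 5.2, we can write
$$\mathbf Y_0\Omega^{-1}=\tilde V,\qquad\mathbf Y_1\Omega^{-1}=\tilde V\Lambda+Z,$$
where the $i$-th columns of $\tilde V-V$ and of $Z$ are $O(\rho_i)$.

Since $\|V^\dagger\|\le\sqrt kL$ and $\rho_i\le\rho_k\le c_0$, the matrix $\tilde V$ has full column rank and $\tilde V^\dagger=O(1)$. Therefore $\hat\Pi_1=\tilde V\tilde V^\dagger=\Pi_1+O(\rho_k)$.

With $S=\hat P_1^\top\tilde V$ we have
$$S^{-1}\hat M_1S=\Lambda+E,\qquad E=\tilde V^\dagger Z,$$
and the $i$-th column of $E$ is $O(\rho_i)$. The column Gershgorin discs are disjoint, so $|\hat\lambda_i-\lambda_i|\le C\rho_i$.

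Let $w$ be the corresponding eigenvector of $\Lambda+E$. Deleting row and column $i$ from $\Lambda+E-\hat\lambda_iI$ leaves a matrix with bounded inverse. Hence $w_i\ne0$, and after scaling $w=e_i+O(\rho_i)$. Thus $\hat v_i$ is parallel to $\tilde Vw=v_i+O(\rho_i)$. ∎

*Proof of Corollary 4.4.* Substitute (10) into the expansion of $\psi$. The remainder and all terms of degree above $p$ are $O(h^r)=O(\varepsilon)$. The slow monomials are $O(\varepsilon)$ by (7). So $\tilde x_t$ has an expansion of the form (3), with $v_i$ replaced by
$$(\psi_1v_i)\,(1,\lambda_i^{-1},\dots,\lambda_i^{1-k})^\top.$$
The matrix of these vectors has bounded norm and bounded inverse. These are the only properties of $V$ used in the two proofs above.

For the stopping time, note that $\|\tilde x_t\|\le Cm_t+o(h)$ for $t\le T_+$. Also $\|\tilde x_{T_+}\|\ge cm_{T_+}-O(h^2)$, where $c$ does not depend on $J$. After enlarging $J$ and $J'$, the new stopping time lies in $[T-J',T_+]$, and the two proofs apply. ∎

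## C Proof of Theorem 4.2

We use the following small-ball bound.

**Lemma C.1.** *A Gaussian vector in $\mathbb R^d$ with covariance at least $s^2I$ lies in a given ball of radius $us\sqrt d$ with probability at most $2u$.*

*Proof.* We may assume $u\le1/2$. The density is at most $(2\pi s^2)^{-d/2}$, and the ball has volume at most $(2\pi eu^2s^2)^{d/2}$. The product is $(\sqrt e\,u)^d\le2u$. ∎

### C.1 The Prior

For part (a), take $i=k$. We treat two cases together.

- *Case S, for (a) and (b).* Let $\mathcal W=E_s$, $d=n-k$, $a\in E_s$ and $A_a=A+a\operatorname{Re}\ell_i$.
- *Case U, for (c).* Let $\mathcal W=\operatorname{span}(\operatorname{Re}v_i,\operatorname{Im}v_i)$, $d=1$, $a\in\mathbb R$ and $A_a=A+a\operatorname{Re}(v_i\ell_i)$.

In both cases $(A_a-A)x=M(x)a$, where the linear map $M(x)$ has range in $\mathcal W$ and norm at most $|\ell_ix|$.

In this appendix, define $h$ and $T$ by (1) with $d$ in place of $n$, and put $\rho=\sqrt d\,|\lambda_i|^{-T}$. In Case S, $d\ge n/(k+1)$, so $\rho\ge c\rho_i$. In Case U, $\rho=\sigma^{(1-1/r)\gamma_i}$. Since $\sqrt\sigma\le h\le1$, the time $T$ is of order $\mathsf l:=\log(1/\sigma)$.

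Let $\mu=|\lambda_1|^{1/4}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,3)$ and equals one on $[1,2]$. For the integers $j\ge0$ with $h\mu^j\le L$, define
$$\chi_j(x)=\chi\big(\log_\mu(|\ell_1x|/h)-j\big),\qquad g(x)=\sum_j\chi_j(x)b_j,\qquad f(x)=A_ax+g(x),$$
with $\chi_j(x)=0$ when $\ell_1x=0$.

Let $\beta\le1$ be a small constant and let $\delta=\beta\min\{1,\rho\}$. Draw independently
$$a\sim\mathcal N\big(0,\tfrac{\delta^2}{d}I_d\big),\qquad b_j\sim\mathcal N\big(0,\beta^2\sigma^2\mu^{3j}I_{\mathcal W}\big).$$
By Markov's inequality, there is $K=K(\theta)$ such that, with probability at least $1-\theta/3$,
$$\|a\|\le K\delta,\qquad\|b_j\|\le K\beta\sigma\sqrt d\,(j+1)^2\mu^{3j/2}\quad\text{for all }j. \tag{13}$$
We call such parameters *admissible*.

**Admissible maps are smooth.** Since $\sigma\sqrt d=h^r$ and $r\ge2$, (13) gives $\|b_j\|\le C\beta(h\mu^j)^r$. At most three bumps overlap at any point, and $\|D^m\chi_j\|\le C(h\mu^j)^{-m}$. Hence
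$$\|D^mg(x)\|\le C\beta|\ell_1x|^{r-m},\qquad0\le m\le p+1, \tag{14}$$
with $C$ independent of $\beta$. For small $\beta$, the map $f$ is therefore $(r,2L)$-smooth.

We also get $\|D^pg(x)-D^pg(x')\|\le C\beta\|x-x'\|^{r-p}$. To see this, use (14) with $m=p$ if $\|x-x'\|\ge|\ell_1x|/(2L)$, and with $m=p+1$ along the segment otherwise. This gives the stated Hölder bound.

**The target determines $a$.** In Case U the eigenvectors are unchanged, and $\lambda_i$ moves by $a$ or $a/2$.

In Case S the eigenvalues, the left eigenvectors $\ell_j$ and the restriction to $E_s$ are unchanged. The right eigenvectors become
$$v_j(a)=v_j+\omega_j(\lambda_jI-A|_{E_s})^{-1}a,\qquad\omega_j=(\operatorname{Re}\ell_i)v_j,\qquad\omega_i\in\{1,\tfrac12\}.$$
In both cases, Assumption 1 holds with constant $2L$ for small $\beta$.

In Case S, let $\Pi(a)$ be the orthogonal projector onto the target, which is either the unstable subspace or the line $\mathbb Cv_i(a)$. Let $\Pi_s(a)$ be the stable spectral projector of $A_a$. Then
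$$v_i(a)-v_i(a')=\Pi_s(a')v_i(a)=\Pi_s(a')\big(\Pi(a)-\Pi(a')\big)v_i(a).$$
Applying $\lambda_iI-A$ gives, for admissible $a,a'$,
$$\|a-a'\|\le C\|\Pi(a)-\Pi(a')\|. \tag{15}$$

### C.2 The Information in One Escape

Put $s_t=\sigma\max\{1,|\ell_1x_t|/h\}^{3/2}$. Let $\mathcal G$ be the event that no $\chi_j(x_t)$ is nonzero at two different times $t<\tau_{\rm ex}$, and that
$$\sum_{t<\tau_{\rm ex}}\frac{|\ell_ix_t|^2}{s_t^2}\le C|\lambda_i|^{2T}. \tag{16}$$
This event is determined by the escape.

**Lemma C.2.** *For admissible parameters, $\mathbb P(\mathcal G)\ge1-\theta/3$.*

*Proof.* Let $\lambda_j'$ be the eigenvalues of $A_a$. They equal $\lambda_j$ in Case S and are within $O(\sigma^c)$ of $\lambda_j$ in Case U. So, for small $c_0$, $|\lambda_j'/\lambda_j|^t\in[1/2,2]$ at all times $t\le C\mathsf l$. We have
$$\ell_jx_{t+1}=\lambda_j'\ell_jx_t+\ell_j\eta_t+\ell_jg(x_t). \tag{17}$$

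Let $\bar x_t$ be the trajectory with the same noise and $g=0$. It agrees with $x_t$ up to and including the time $t_1=\min\{t:|\ell_1x_t|\ge h\}$. For a large constant $J$, put
$$T_1=\lceil T\rceil+J,\qquad T_2=T_1+\lceil\log_\mu(2L/h)\rceil\le C\mathsf l.$$
With probability at least $1-\theta/3$, the following three bounds hold:
$$t_1\le T_1,\qquad\sum_{t\le T_1}|\ell_i\bar x_t|^2\le C\sigma^2|\lambda_i|^{2T},\qquad\max_{t\le T_2}\big(|\ell_1\eta_t|+|\ell_i\eta_t|\big)\le C\sigma\mathsf l. \tag{18}$$
The first holds because $\ell_1\bar x_{T_1}$ is a centered Gaussian with second moment at least $h^2|\lambda_1|^{2J-2}/4$. The other two follow from Markov's inequality.

Suppose $t<\min\{\tau_{\rm ex},T_2\}$ and $|\ell_1x_t|\ge h$. Then $|\ell_1x_t|\le L$, and (14), (17) and (18) give
$$|\ell_1x_{t+1}|\ge\big(|\lambda_1'|-C\sqrt\sigma\,\mathsf l-C\beta\big)|\ell_1x_t|\ge\mu^3|\ell_1x_t|$$
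for small $\beta$ and $c_0$. This growth therefore persists from time $t_1$ on. It forces $\tau_{\rm ex}\le T_2$, and it shows that each bump is visited at most once.

Let $R_t=|\ell_ix_t|/s_t$. By (18), the times $t\le t_1$ contribute at most $C|\lambda_i|^{2T}$ to (16).

For $t_1\le t<\tau_{\rm ex}$, the growth bound gives $s_{t+1}\ge|\lambda_1|^{9/8}s_t$. Also $\ell_ig=0$ in Case S, while $|\ell_ig(x_t)|\le C\mathsf l^2s_t$ in Case U by (13). So (17) yields
$$R_{t+1}\le|\lambda_1|^{-1/16}R_t+C\mathsf l^2 .$$
These times contribute at most $CR_{t_1}^2+C\mathsf l^5$. This proves (16), since $|\lambda_i|^{2T}=(h/\sigma)^{2\gamma_i}\ge\sigma^{-\gamma_i}\ge c\,\mathsf l^5$. ∎

### C.3 The Posterior

The exit time is almost surely finite, and the likelihood of the escape is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_{t<\tau_{\rm ex}}\Big\|x_{t+1}-Ax_t-M(x_t)a-\sum_j\chi_j(x_t)b_j\Big\|^2\Big).$$
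As a function of $(a,b)$, this is the likelihood of a Gaussian regression with fixed design. The posterior of $a$ is therefore Gaussian, and it can be computed by absorbing the $b_j$ into the regression noise.

On $\mathcal G$, each $b_j$ enters at most one time step. The resulting noise covariance is then block diagonal in time, and its $t$-th block acts on $\mathcal W$ as the scalar
$$\sigma^2+\beta^2\sigma^2\sum_j\mu^{3j}\chi_j(x_t)^2\ge cs_t^2 .$$
For the inequality, the first term suffices when $|\ell_1x_t|\le\mu h$. Otherwise some $j$ has $\chi_j(x_t)=1$ and $|\ell_1x_t|\le h\mu^{j+2}$.

By (16), the posterior precision matrix of $a$ thus has norm at most
$$\frac d{\delta^2}+C\sum_{t<\tau_{\rm ex}}\frac{|\ell_ix_t|^2}{s_t^2}\le\frac d{\delta^2}+\frac{Cd}{\rho^2}\le\frac{Cd}{\delta^2}.$$

Fix an estimator, and condition on the escape and on the estimator's own randomness. Consider the admissible $a$ for which its error is at most $u\delta$. These lie in a ball of radius $Cu\delta$, by (15) in Case S and directly in Case U. On $\mathcal G$, Lemma C.1 bounds the posterior probability of that ball by $Cu$. This is at most $\theta/3$ for a small constant $u$.

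So, with joint probability at least $1-\theta$, the parameters are admissible and the error exceeds $u\delta$. Hence, for some admissible $f$, the error exceeds $u\delta$ with probability at least $1-\theta$. ∎

## D Proof of Theorem 4.3

Constants here depend on $\Lambda$ and $\theta$. Split $D=[x_1,\dots,x_t]$ into its first $k$ rows $\mathbf Y$ and its remaining rows $\mathbf W$. For $t\ge k$, the matrix $\mathbf Y$ almost surely has rank $k$.

**Lemma D.1.** *If $\delta:=\|\Pi_t^{\rm svd}-\Pi_1\|\le1/2$, then $\|\mathbf W\mathbf Y^\dagger\|\le4\delta$.*

*Proof.* The range of $\Pi_t^{\rm svd}$ is a graph $\{(y,Gy)\}$ with $\|G\|\le2\delta/\sqrt3$. Write
$$\Pi_t^{\rm svd}D=\begin{bmatrix}Y'\\GY'\end{bmatrix},\qquad(I-\Pi_t^{\rm svd})D=\begin{bmatrix}-G^\top W'\\W'\end{bmatrix}.$$
These two matrices have orthogonal row spaces, so $Y'W'^\top=0$. Also $\mathbf W-G\mathbf Y=(I+GG^\top)W'$. Therefore
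$$\mathbf W\mathbf Y^\dagger=G-(I+GG^\top)W'W'^\top G(\mathbf Y\mathbf Y^\top)^{-1}.$$
Let $\varsigma$ be the $k$-th singular value of $D$. Then $\|W'\|\le\varsigma$ and $\mathbf Y\mathbf Y^\top\succeq Y'Y'^\top\succeq\frac34\varsigma^2I$. So the norm is at most $(1+\frac{16}9)\|G\|\le4\delta$. ∎

Define $T$ by (1) with $r=2$, and put $B_t=\sigma|\lambda_1^2/\lambda_k|^t$. Then
$$\sigma|\lambda_1|^{2T}=\sqrt n,\qquad B_t=\rho^{\rm svd}|\lambda_1^2/\lambda_k|^{t-T}.$$
By Lemma D.1, it suffices to show that $\|\mathbf W\mathbf Y^\dagger e_k\|\ge c\max\{\rho^{\rm svd},B_t\}$ for all $t\ge k$.

**Bias and variance.** Condition on the whole process $y$. The noise in $\mathbf W$ is independent of $y$, so
$$\mathbf W\mathbf Y^\dagger e_k\sim\mathcal N(\beta_te_1,\,s_t^2I_{n-k}),\qquad s_t=\sigma\|\mathbf Y^\dagger e_k\|.$$
Here $\beta_t$ is the $k$-th coefficient in the regression of $(y_{1,s-1}^2)_{1\le s\le t}$ on the rows of $\mathbf Y$.

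Almost surely $\lambda_i^{-s}y_{i,s}\to z_i\ne0$. Read the rows backwards in time and pad them with zeros. By dominated convergence, row $i$ divided by $z_i\lambda_i^t$ tends in $\ell^2$ to $(\lambda_i^{-j})_{j\ge0}$. Likewise, the regressand divided by $z_1^2\lambda_1^{2t-2}$ tends to $(\lambda_1^{-2j})_{j\ge0}$.

By Cramer's rule, the limiting $k$-th coefficient is a ratio of two determinants of the form
$$\det\Big[\frac1{1-u_iu_j'}\Big]=\frac{\prod_{i<j}(u_i-u_j)(u_i'-u_j')}{\prod_{i,j}(1-u_iu_j')}.$$
In the denominator, $u_i=u_i'=\lambda_i^{-1}$. In the numerator, $u_k'$ is replaced by $\lambda_1^{-2}$. Neither determinant vanishes, because the $\lambda_i^{-1}$ are distinct and all exceed $\lambda_1^{-2}$ in modulus.

Thus $|\beta_t|/B_t$ and $|\lambda_k|^ts_t$ converge almost surely to finite positive limits. Their joint law does not depend on $\sigma$ or $n$. So there are constants $K,t_*$ such that, with probability at least $1-\theta/3$,
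$$K^{-1}\le|\lambda_k|^ts_t\le K\quad(t\ge k),\qquad|\beta_t|\ge B_t/K\quad(t\ge t_*).$$
We work on this event. For small $\sigma$ we have $T\ge t_*$.

**Long horizons.** Let $t\ge T+J$. Then $|\beta_t|/s_t\ge|\lambda_1|^{2(t-T)}/K^2$. The first coordinate of $\mathbf W\mathbf Y^\dagger e_k$ therefore has modulus below $|\beta_t|/2$ with probability at most $2K^2|\lambda_1|^{-2(t-T)}$. These probabilities sum to at most $\theta/3$ for a large constant $J$. In this range $B_t\ge\rho^{\rm svd}$, so the required bound holds.

**Short horizons.** Let $k\le t<T+J$. Lemma C.1 gives
$$\mathbb P\big(\|\mathbf W\mathbf Y^\dagger e_k\|\le u\rho^{\rm svd}\,\big|\,y\big)\le\frac{2u\rho^{\rm svd}}{s_t\sqrt{n-k}}\le2uK\sqrt{k+1}\,|\lambda_k|^{t-T}.$$
These probabilities sum to at most $\theta/3$ for a small constant $u$. In this range $B_t\le C\rho^{\rm svd}$, so the required bound holds here too. ∎
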